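# The Cost of Smoothing the Ai–Zhang Splitting over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** The wide neighbourhood algorithm of Liu, Shang and Han splits the right-hand side of the Newton system into a positive and a negative part. With Nesterov–Todd scaling and a feasible start it needs $\mathcal O(\sqrt r\log\varepsilon^{-1})$ iterations, where $r$ is the rank of the cone. We ask whether this bound survives when the nonsmooth splitting is replaced by another function of the complementarity product. We consider feasible methods that solve one Newton system per iteration and take equal primal and dual steps.

Suppose that the function is rational of degree $d$, has no pole near the kink of the splitting, and keeps the iterates in the same neighbourhood. Then halving the duality gap from a worst-case start takes $\Omega(r/d^6)$ iterations, however the coefficients and the commutative scalings are chosen. Conversely, $\mathcal O(\sqrt r+r(\log r/d)^6)$ iterations suffice. The degree needed to recover the square-root bound is therefore $r^{1/12+o(1)}$. For Laurent polynomials of at most linear growth, we also find the exact exponential trade-off when the start has a fixed margin from the boundary of a negative infinity neighbourhood. Even with that margin, any fixed finite family of analytic directions needs $\Omega(r)$ iterations. The lower bounds are proved on second-order cone programs.

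**Keywords** symmetric cone; interior-point methods; wide neighbourhood; lower complexity bound; Chebyshev polynomial

**MR Subject Classification** 90C51; 90C25; 90C60; 41A17

## 1 Introduction

With the classical Newton direction, the known iteration bound in a wide neighbourhood is worse than in a small one by a factor of at least $\sqrt r$; see [11] for symmetric cones. Peng, Roos and Terlaky [9] nearly removed this factor with self-regular directions whose barrier degree is logarithmic in the dimension. Ai and Zhang [1] removed it for monotone linear complementarity problems by giving separate step sizes to the positive and negative parts of the right-hand side. Li and Terlaky [7] carried this idea to semidefinite programming, and Liu, Shang and Han [8] to symmetric cones. From any feasible point of their neighbourhood, [8, Theorem 5.2] gives $\mathcal O(\sqrt r\log\varepsilon^{-1})$ iterations for the Nesterov–Todd (NT) scaling and $\mathcal O(r\log\varepsilon^{-1})$ for the xs scaling.

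Over the orthant a positive part costs nothing. Over a general symmetric cone it is defined through a spectral decomposition, whereas the classical xs direction is a rational function of the iterate. One would therefore like to keep the neighbourhood and the bound of [8] with a smooth right-hand side, perhaps using more than two step sizes. The directions of [3,9] are natural candidates.

The lower bounds known to us do not decide whether this is possible. The closest is that of Todd and Ye [12], who showed that a broad class of long-step methods can need $\Omega(r^{1/3})$ iterations to reduce the gap by a constant factor. The redundant Klee–Minty cubes of [4] give bounds of order $\sqrt r$ up to logarithms. The exponential bound of [2] concerns an extremely large gap reduction. Both [4] and [2] apply to short-step methods too, so they do not separate smooth directions from split ones.

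In this paper we prove lower bounds of order up to $r$ for halving the gap, and we show that they are nearly attained. In the neighbourhood of [8], a rational right-hand side without poles near the kink needs degree $\Omega(r^{1/12})$ to reach $\mathcal O(\sqrt r)$ iterations. Degree $\mathcal O(r^{1/12}\log r)$ is enough, even with the xs scaling. If the start has a fixed margin from the boundary, the required degree of a Laurent polynomial of at most linear growth drops to a multiple of $\log r$, and we determine that multiple. We also show that a fixed finite family of continuous functions can improve on order $r$ only if its span contains a nonzero function that vanishes on a half-line, as the positive part does.

Several tools are borrowed. Repeated coordinates serve as weights, as in [4]. Our interpolation estimate uses the classical comparison of a product with the sine product (see [13]), and our upper bounds use Chebyshev filters [10].

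Section 2 collects notation and known facts. Section 3 defines the class of methods. Section 4 proves the lower bounds and Section 5 the upper bounds. Section 6 summarizes the results and their limits.

## 2 Euclidean Jordan Algebras and Wide Neighbourhoods

Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r$, with identity $e$, cone of squares $\mathcal K$ and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. Write $L_xy=x\circ y$ and $Q_x=2L_x^2-L_{x^2}$. We use the following facts.

**Proposition 2.1** ([5,6,11]).

1. *For all $x,y$, we have $Q_x\mathcal K\subseteq\mathcal K$, $\operatorname{tr}(Q_xy)=\langle x^2,y\rangle$ and $\det(Q_xy)=(\det x)^2\det y$. For invertible $p,x$, we have $(Q_px)^{-1}=Q_{p^{-1}}x^{-1}$.*
2. *If $x\preceq y$, then each ordered eigenvalue of $x$ is at most the corresponding eigenvalue of $y$.*
3. *For $x,s,p\succ0$, the spectrum of $Q_{x^{1/2}}s$ is unchanged when $(x,s)$ is replaced by $(s,x)$ or by $(Q_px,Q_{p^{-1}}s)$. If $L_x$ and $L_s$ commute, then $Q_{x^{1/2}}s=x\circ s$.*

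We consider the pair

$$\min\{\langle c,x\rangle:Ax=b,\ x\in\mathcal K\},\qquad \max\{b^Ty:A^*y+s=c,\ s\in\mathcal K\},$$

with $A$ surjective. At a strictly feasible point let $\mu=\langle x,s\rangle/r$. Let $w_1,\dots,w_r$ be the eigenvalues of $Q_{x^{1/2}}s/\mu$, so that $\sum w_i=r$.

As in [8], fix $0<\tau\le1/8$ and $0<\beta\le1/2$; our $\tau$ is called $\tau_1$ there. Put $\tau_2=(1-\beta)\tau$. Among strictly feasible points, define

$$\mathcal N=\Big\{\sum_i[(\tau-w_i)^+]^2\le\beta^2\tau^2\Big\},\qquad \mathcal W(\gamma)=\{w_{\min}\ge\gamma\}.$$

The set $\mathcal N$ is the neighbourhood analysed in [8], and $\mathcal W(\tau)\subseteq\mathcal N\subseteq\mathcal W(\tau_2)$. Unless stated otherwise, constants depend only on $\tau$ and $\beta$. The letter $C$ denotes such a constant, whose value may change between occurrences.

For $z\ge1$ put

$$\chi(z)=(\sqrt z+\sqrt{z-1})^2,\qquad \Xi=\chi(\tau/\tau_2)=\frac{1+\sqrt\beta}{1-\sqrt\beta}.$$

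Let $T_d$ be the Chebyshev polynomial of degree $d$.

**Proposition 2.2** ([10]). *Let $P$ have degree at most $d$, and let $\|P\|=\max_{[0,1]}|P|$. Then $\|P'\|\le2d^2\|P\|$. For $z\ge1$,*

$$|P(z)|\le T_d(2z-1)\|P\|,\qquad \tfrac12\chi(z)^d\le T_d(2z-1)\le\chi(z)^d.$$

## 3 Search Directions and Algorithm Framework

A scaling $p\succ0$ is *commutative* if $\tilde x=Q_px$ and $\tilde s=Q_{p^{-1}}s$ operator commute. Let $f$ be a real function defined at $w_1,\dots,w_r$, and put $\tilde A=AQ_{p^{-1}}$. For a commutative scaling, the system

$$\tilde A\Delta\tilde x=0,\qquad \tilde A^*\Delta y+\Delta\tilde s=0,\qquad \tilde s\circ\Delta\tilde x+\tilde x\circ\Delta\tilde s=\mu f(\tilde x\circ\tilde s/\mu)\tag{1}$$

has a unique solution, because $L_{\tilde s}^{-1}L_{\tilde x}$ is positive definite. An *$f$-step* adds this solution to the iterate. Step sizes are absorbed into $f$. Since $\langle\Delta\tilde x,\Delta\tilde s\rangle=0$,

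$$\mu^{\rm new}=\mu\Big(1+\frac1r\sum_if(w_i)\Big).\tag{2}$$

**Algorithm 3.1.** *Input: a class $\mathcal F$ of functions, a neighbourhood $\mathcal M$, a starting point in $\mathcal M$ with normalized gap $\mu_0$, and $0<\varepsilon\le1/2$.*

*Step 1.* Stop if $\mu\le\varepsilon\mu_0$.

*Step 2.* Select $f\in\mathcal F$ and a commutative scaling for which the $f$-step ends in $\mathcal M$.

*Step 3.* Take this step and return to Step 1.

The feasible algorithm of [8] uses $\mathcal M=\mathcal N$ and $f(t)=\alpha_1\min(\tau-t,0)+\alpha_2(\tau-t)^+$. For $d\ge1$ we compare it with two classes:

- $\mathcal R_d$ consists of the real rational functions whose numerator and denominator have degree at most $d$, and which have no pole in the complex disc $|t-\tau|<\tau$.
- $\mathcal L_d=\operatorname{span}\{t,1,t^{-1},\dots,t^{1-d}\}$, which is contained in $\mathcal R_d$.

The class $\mathcal L_1$ contains the classical Newton steps with all centering parameters and step sizes. The class $\mathcal L_d$ provides $d+1$ directions, each with its own real step size.

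For $\mathcal S\subseteq\mathcal M$ and $r\ge3$, let $N_r(\mathcal F;\mathcal S,\mathcal M)$ be the supremum of the length of a *shortest* run with $\varepsilon=1/2$, taken over problems of rank at most $r$ and starting points in $\mathcal S$. A lower bound on $N_r$ thus holds for every rule in Step 2, including rules that plan the whole run in advance.

## 4 Analysis of the Lower Bounds

We first describe a problem on which (1) can be solved explicitly. We then prove two technical lemmas and deduce the lower bounds.

### 4.1 The Test Problem

Represent the Lorentz algebra of dimension $n+2$ by triples $(a,a',v)\in\mathbb R\times\mathbb R\times\mathbb R^n$, with

$$(a,a',v)\circ(\bar a,\bar a',\bar v)=\Big(a\bar a+v^T\bar v,\ a'\bar a'+v^T\bar v,\ \tfrac12(a+a')\bar v+\tfrac12(\bar a+\bar a')v\Big).$$

Its identity is $(1,1,0)$, its trace is $a+a'$, and its cone is given by $a,a'\ge0$ and $aa'\ge\|v\|^2$. Its product with $\mathbb R^n$ has rank $\rho=n+2$. In this product consider

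$$\min\{a:\ x=(u;\,a,1,u/\sqrt2)\in\mathcal K\}.\tag{3}$$

This problem minimizes $\|u\|^2/2$ over $u\ge0$. The dual slacks have the form $(\bar u;\,1,\bar a,-\bar u/\sqrt2)$.

Call a primal-dual point *symmetric* if $\bar u=u$ and $\bar a=a$. Put $\lambda=a-\|u\|^2/2$. A symmetric point is strictly feasible exactly when $u>0$ and $\lambda>0$. It satisfies

$$x\circ s=(u^2;\,\lambda,\lambda,0),\qquad \rho\mu=\|u\|^2+2\lambda.\tag{4}$$

**Lemma 4.1.** *For every scaling, an $f$-step from a strictly feasible symmetric point leads to the symmetric point given by*

$$u^{\rm new}=u+\Delta u,\qquad \Delta u_i=\frac{\mu f(u_i^2/\mu)}{2u_i},\qquad \lambda^{\rm new}=\lambda+\mu f(\lambda/\mu)-\tfrac12\|\Delta u\|^2.\tag{5}$$

*The same holds in each factor of a product of copies of (3), if all factors are at the same symmetric point.*

*Proof.* In the Lorentz block, (4) says $s=\lambda x^{-1}$. Proposition 2.1 therefore gives $Q_px\circ Q_{p^{-1}}s=(u^2;\lambda,\lambda,0)$ for every $p\succ0$ and every strictly feasible symmetric point. Fix $p$ and differentiate this identity along $(\Delta u,\Delta a)$. The resulting direction satisfies the first two equations of (1), and the third becomes

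$$2u_i\Delta u_i=\mu f(u_i^2/\mu),\qquad \Delta a-u^T\Delta u=\mu f(\lambda/\mu).$$

These equations have a solution, which by uniqueness is the solution of (1). This gives (5). Taking identical copies does not change $\mu$, and the system then decouples. □

Our starting points all have the following form. Let $\rho\ge5$. Choose numbers $t_j\ge\tau$ and multiplicities $n_j$ with $\sum n_j\le\rho/2$ and $\sum n_jt_j\le\rho/2$. Give $n_j$ coordinates of $u^0$ the value $\sqrt{t_j}$, and put $\lambda^0=\tau$. Give the remaining coordinates the common value that makes $\mu_0=1$. The square of this value is at least $\tau$, so the point lies in $\mathcal W(\tau)$.

By (5), equal coordinates stay equal. From now on $u_j$ denotes the common value in group $j$, while $\|\cdot\|$ still counts all coordinates.

### 4.2 Technical Lemmas

Consider a run in $\mathcal W(\gamma)$ from such a point, where $0<\gamma<\tau$. If $\|u-u^0\|\le\ell$, then (4) gives $\rho(\mu-1)\ge-2\sqrt\rho\,\ell+2(\lambda-\tau)$. Combining this first with $\lambda>0$ and then with $\lambda\ge\gamma\mu$, we obtain

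$$\mu\ge1-\frac{2\ell}{\sqrt\rho}-\frac{2\tau}{\rho},\qquad \lambda-\tau\ge-2(\tau-\gamma)-\frac{\ell}{\sqrt\rho}.\tag{6}$$

In particular, $\mu\ge3/4$ when $\ell\le\sqrt\rho/10$.

By (5), moving $u$ lowers $\lambda$ by a quadratic amount. The next lemma shows that many steps are needed if $f$ cannot restore $\lambda$ without moving $u$ further.

**Lemma 4.2.** *Let $0<D\le\sqrt\rho/10$ and $K\ge1/\sqrt\rho$. Suppose that*

$$\mu f(\lambda/\mu)\le K\|\Delta u\|\tag{7}$$

*holds at every iterate satisfying*

$$\|u-u^0\|\le D,\qquad \lambda\le\tau+KD.\tag{8}$$

*Then the run needs at least $D^2/\big(4(\tau-\gamma+KD)\big)$ steps to halve the gap.*

*Proof.* Let $\ell_k$ be the sum of $\|\Delta u\|$ over the first $k$ steps. By (6), the gap is not halved while $\ell_k<D$. Let $k$ be the first index with $\ell_k\ge D$. By induction using (5) and (7), all earlier iterates satisfy (8). Summing (5) and applying the Cauchy–Schwarz inequality gives

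$$\lambda^k-\tau\le K\ell_k-\frac{\ell_k^2}{2k}.$$

Together with (6), this yields $k\ge\ell_k^2/\big(4(\tau-\gamma+K\ell_k)\big)$. The right-hand side increases with $\ell_k$. □

To verify (7) for rational functions, we need an interpolation bound that is uniform in the degree and tolerates movement of the nodes.

**Lemma 4.3.** *Let $J=4d$, and let $z_j=(j+\delta_j)^2$ for $1\le j\le J$, where the $\delta_j$ are real and $\sum\delta_j^2\le1/16$. Let $F$ be rational, with numerator and denominator of degree at most $d$. Suppose that $F$ is finite at every $z_j$ and has no pole in $|z|<J^2/2$. Then, with an absolute constant $C$,*

$$|F(z)|\le C\sum_{j=1}^Jj^{-2}|F(z_j)|\qquad(-3\le z\le3).$$

*Proof.* The Lagrange polynomials for these nodes are

$$l_j(z)=\prod_{i\le J,\ i\ne j}\frac{1-z/z_i}{1-z_j/z_i}.$$

For $|z|\le3$, the product of the numerators is bounded in modulus by $\prod(1+3/z_i)\le C$. To treat the denominators, note that $z_j\le2j^2$, $|z_i-i^2|\le3i|\delta_i|$ and $|z_i-z_j|\ge j|i-j|/2$. Hence

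$$\left|\frac{1-z_j/i^2}{1-z_j/z_i}-1\right|=\frac{z_j|i^2-z_i|}{i^2|z_i-z_j|}\le12|\delta_i|\Big(\frac1i+\frac1{|i-j|}\Big).$$

By the Cauchy–Schwarz inequality, the sum of these terms over $i\ne j$ is bounded. It follows that

$$|l_j(z)|\le C\prod_{i\le J,\ i\ne j}|1-z_j/i^2|^{-1}.$$

The sine product gives

$$\prod_{i\ge1,\ i\ne j}|1-z_j/i^2|=\frac{\sin\pi\delta_j}{\pi\delta_j}\cdot\frac{j^2}{(j+\delta_j)(2j+\delta_j)}\ge\frac14,$$

where the first quotient is $1$ if $\delta_j=0$. The factors with $i>J$ are positive, and their product is at most $\exp(-z_j/(J+1))$. Therefore

$$|l_j(z)|\le C\exp(-z_j/(J+1)).\tag{9}$$

Write $F=P_1/P_2$ in lowest terms, with $P_2(0)=1$. The condition on the poles gives

$$|P_2(z_j)|\le(1+2z_j/J^2)^d\le\exp(z_j/(2J)),\qquad |P_2(z)|\ge(1-6/J^2)^d\ge\tfrac12.\tag{10}$$

Next consider the polynomial

$$q(z)=\frac{32}{z}\Big(1-T_d\big(1-\tfrac{z}{32d^2}\big)\Big),$$

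which has degree $d-1$. We have $0\le q(z_j)\le64/z_j$. If $z=64d^2\sin^2\vartheta$, then $q(z)=\big(\sin d\vartheta/(d\sin\vartheta)\big)^2$. Hence $q\ge1/2$ on $[0,3]$. The hyperbolic form of the same identity gives $q\ge1$ on $[-3,0]$.

Since $\deg(P_1q)<J$, interpolation gives

$$F(z)P_2(z)q(z)=\sum_jl_j(z)P_2(z_j)q(z_j)F(z_j).$$

The claim now follows from (9) and (10). □

### 4.3 Lower Complexity Bounds

**Theorem 4.1.** *For all $d\ge1$ and $r\ge3$,*

$$N_r(\mathcal R_d;\mathcal N,\mathcal N)\ge N_r(\mathcal R_d;\mathcal W(\tau),\mathcal N)=\Omega(r/d^6).$$

*Proof.* Put $J=4d$ and $\rho=\lfloor r/J^4\rfloor$. If $\rho<4J^2$, then $r=\mathcal O(d^6)$, and the claim holds because at least one step is needed.

Otherwise take $J^4$ copies of (3). Start each copy with

$$t_j=\tau(1+j^2/J^2),\qquad n_j=\lfloor\rho/(4j^2)\rfloor\ge\rho/(8j^2)\qquad(1\le j\le J).$$

At every iterate, each eigenvalue occurs at least $J^4$ times. A run in $\mathcal N$ therefore lies in $\mathcal W(\gamma)$ with $\gamma=\tau(1-J^{-2})$.

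Set $K=C_1/\sqrt\rho$ and $D=\omega\sqrt\rho/J^2$. The constant $C_1\ge1$ is determined below and does not depend on $\omega$. We take $\omega=\tau/(32C_1)$.

Consider an iterate satisfying (8). By (6), we have $\mu\ge3/4$ and $|\lambda-\tau|\le3\tau/J^2$. Define

$$F(z)=\mu f\big(\tau(1+z/J^2)/\mu\big),\qquad z_0=J^2(\lambda/\tau-1),\qquad z_j=J^2(u_j^2/\tau-1).$$

Then $|z_0|\le3$. The disc $|t-\tau\mu|<\tau\mu$ contains the disc $|t-\tau|<\tau/2$, so $F$ has no pole in $|z|<J^2/2$.

The lower bound on $n_j$ gives

$$\sum_j\frac{(u_j-u_j^0)^2}{j^2}\le\frac{8D^2}{\rho}=\frac{8\omega^2}{J^4}.$$

In particular $u_j\le1$. Hence

$$\sum_j\frac{(z_j-j^2)^2}{j^2}\le\frac{32\omega^2}{\tau^2}\le\frac1{16}.$$

Thus $z_j>0$, and the numbers $\delta_j=\sqrt{z_j}-j$ satisfy $\sum\delta_j^2\le1/16$.

By (5), $F(z_j)=2u_j\Delta u_j$. Lemma 4.3 and the Cauchy–Schwarz inequality now give

$$\mu f(\lambda/\mu)=F(z_0)\le C\sum_j\frac{|\Delta u_j|}{j^2}\le C\Big(\sum_j\frac{(\Delta u_j)^2}{j^2}\Big)^{1/2}\le\frac{C_1}{\sqrt\rho}\|\Delta u\|.$$

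This determines $C_1$ and proves (7). Since $\tau-\gamma+KD\le2\tau/J^2$, Lemma 4.2 gives at least $\omega^2\rho/(8\tau J^2)=\Omega(r/d^6)$ steps. □

The proof uses the fact that $\mathcal N$ leaves little room below $\tau$ when many eigenvalues fall together. The next two theorems allow every eigenvalue a fixed margin.

**Theorem 4.2.** *For all $d\ge1$ and $r\ge3$,*

$$N_r(\mathcal L_d;\mathcal W(\tau),\mathcal W(\tau_2))=\Omega\big(r\,d^{-6}\,\Xi^{-d}\big).$$

*Proof.* Put $J=8d^2$. We may assume $r\ge2J^2$, since otherwise the bound is trivial. Use one copy of (3), with $\rho=r$ and

$$t_j=\tau J/j,\qquad n_j=\lfloor rj/(2J^2)\rfloor\qquad(1\le j<J).$$

Then $n_jt_j\ge\tau r/(4J)$. Put $D=\omega\sqrt{r/J^3}$, where $\omega$ is a small constant.

If $\|u-u^0\|\le D$, then $|u_j/u_j^0-1|\le2\omega/(J\sqrt\tau)$. For small $\omega$, the point $z_j=\tau/u_j^2$ is therefore within $1/J$ of $j/J$. These points lie in $[0,1]$, and every point of $[0,1]$ is within $2/J$ of one of them.

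Write $\mu f(t/\mu)=tP(\tau/t)$, where $\deg P\le d$. By (5), $\Delta u_j=u_jP(z_j)/2$. The derivative bound in Proposition 2.2 gives

$$\|P\|\le2\max_j|P(z_j)|\le K'\|\Delta u\|,\qquad K'=C\sqrt{J/r},$$

with $C\ge1$. Choose $\omega$ so that also $K'D\le1/2$. Put $K=C_1\Xi^dK'$, where $C_1\ge1$ is a large constant. We check (7) under (8) in two cases.

- If $\lambda\ge\tau$, then $\lambda P(\tau/\lambda)\le(\tau+KD)K'\|\Delta u\|\le K\|\Delta u\|$.
- If $\lambda<\tau$, then (6) gives $\mu\ge1-1/J$, so $1<\tau/\lambda\le(1+2/J)\tau/\tau_2$. Hence $\chi(\tau/\lambda)^d\le\Xi^d(1+C/J)^d\le C_1\Xi^d$. Proposition 2.2 again gives (7).

Since $\tau-\tau_2+KD=\mathcal O(\Xi^d)$, Lemma 4.2 completes the proof. □

**Theorem 4.3.** *Fix $0<\gamma<\tau$ and a finite-dimensional space $\mathcal F$ of continuous functions on $[\gamma,\infty)$. Suppose that no nonzero member of $\mathcal F$ vanishes identically on $[\tau,\infty)$. Then*

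$$N_r(\mathcal F;\mathcal W(\tau),\mathcal W(\gamma))=\Omega(r),$$

*with a constant that also depends on $\mathcal F$ and $\gamma$. In particular, this holds for the span of finitely many functions that are real analytic on $(0,\infty)$.*

*Proof.* There are finitely many points $t_j\ge\tau$ whose values determine every member of $\mathcal F$. By continuity and finite dimension, there are $\delta>0$ and $C$ such that

$$\max_{[\gamma,2]}|f|\le C\max_j|f(t_j')|\qquad\text{for all } f\in\mathcal F\text{ and } |t_j'-t_j|\le\delta.$$

Use one copy of (3), with $\rho=r$ and $n_j=\lfloor r/(2\sum_i(1+t_i))\rfloor$. Put $D=\omega\sqrt r$ and $K=C_1/\sqrt r$, where $C_1\omega\le1/2$.

Under (8), we have $\lambda\le1$, $\mu=1+\mathcal O(\omega+1/r)$ and $u_j^2/\mu=t_j+\mathcal O(\omega+1/r)$. For small $\omega$ and large $r$, it follows that $\lambda/\mu\in[\gamma,2]$ and

$$\mu f(\lambda/\mu)\le C\max_j2u_j|\Delta u_j|\le\frac{C_1}{\sqrt r}\|\Delta u\|,$$

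with $C_1\ge1$ independent of $\omega$. Lemma 4.2 gives at least $\omega^2r/4$ steps. □

## 5 Analysis of the Upper Bounds

We now show that Theorems 4.1 and 4.2 are nearly sharp over all symmetric cones. Every step in this section uses the xs scaling $p=s^{1/2}$.

### 5.1 Technical Lemmas

The first lemma bounds the total amount by which the small eigenvalues can fall short of their first-order values.

**Lemma 5.1.** *Suppose that $w_{\min}\ge\tau/2$, that $|f(w_i)|\le w_i/2$ for all $i$, and that $E=\sum f(w_i)^2/w_i\le\tau/16$. Then the $f$-step ends at a strictly feasible point. With a suitable numbering,*

$$\frac{\mu^{\rm new}}{\mu}w_i^{\rm new}\ge\min\{w_i+f(w_i),1\}-\eta_i,\qquad \eta_i\ge0,\qquad \sum_i\eta_i\le CE.$$

*Proof.* Dividing the primal variable by $\mu$, we may assume that $\tilde s=e$ and that $\tilde x=w$ has eigenvalues $w_i$. Write $f$ for $f(w)$, and put $q=f\circ w^{-1}$ and $v=\Delta\tilde s$. Then $\Delta\tilde x=f-w\circ v$.

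Orthogonality gives $\langle v,L_wv\rangle=\langle q,L_wv\rangle$. The Cauchy–Schwarz inequality for $L_w$ then yields

$$\langle v,L_wv\rangle\le\langle q,L_wq\rangle=E,\qquad \langle v,v\rangle\le2E/\tau\le1/8.$$

Let $a=e-v/2$, so that $a\succeq\frac34e$. Since $Q_a=I-L_v+Q_v/4$,

$$\tilde x^{\rm new}=Q_a(w+f)+v\circ f-\tfrac14Q_v(w+f).$$

The operators $L_q$ and $L_w$ commute, so

$$0\preceq Q_{v+q}w=Q_vw+Q_qw+2\,v\circ f.$$

Also $Q_v(w+f)\preceq2Q_vw$. Consequently

$$\hat x:=Q_{a^{-1}}\tilde x^{\rm new}\succeq w+f-Z,\qquad Z=Q_{a^{-1}}\big(Q_vw+\tfrac12Q_qw\big)\succeq0.$$

Here $\operatorname{tr}Z\le\frac{16}9\cdot\frac32E\le3E$. By Proposition 2.1, subtracting $Z$ lowers the ordered eigenvalues of $w+f$ by nonnegative amounts, whose sum is $\operatorname{tr}Z$. In particular $\hat x\succ0$.

On the dual side,

$$\hat s:=Q_a(e+v)=e-\tfrac34v^2+\tfrac14v^3.$$

Thus $e-v^2\preceq\hat s\preceq e$, and $\det\hat s\ge\exp(-4E/\tau)$. The element $Q_{\hat x^{1/2}}\hat s$ is at most $\hat x$ in the cone order and has determinant $\det\hat x\det\hat s$. Its ordered eigenvalues are therefore those of $\hat x$ multiplied by factors $\exp(-\sigma_i)$, with $\sigma_i\ge0$ and $\sum\sigma_i\le4E/\tau$.

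By Proposition 2.1, these eigenvalues are $\mu^{\rm new}w_i^{\rm new}/\mu$. The inequality $t\exp(-\sigma)\ge\min(t,1)-\sigma$, valid for $t,\sigma\ge0$, finishes the proof. □

We use two kinds of steps. In what follows $\eta_i\ge0$ and $\eta=\sum\eta_i$.

**Lemma 5.2.** *There are constants $c_0>0$ and $C_0\ge1$ such that the following steps preserve strict feasibility whenever $w_{\min}\ge\tau/2$.*

1. *(Predictor.) Let $0<\alpha\le c_0/\sqrt r$ and $f(t)=\alpha(1-2t)/(1+\alpha)$. Then*

$$\mu^{\rm new}=\frac{\mu}{1+\alpha},\qquad w_i^{\rm new}\ge\min\{w_i+\alpha/2,\ 1/2\}-\eta_i,\qquad \eta\le C_0\alpha^2r.$$

2. *(Corrector.) Let $g_i=g(w_i)\ge0$, $\bar g=\sum g_i/r$ and $S=\sum g_i^2$. Let $\phi>0$ satisfy $\phi^2S\le c_0^2$, and put $f(t)=\phi\big(g(t)+\bar g(1-2t)\big)$. Then*

$$\mu^{\rm new}=\mu,\qquad w_i^{\rm new}\ge\min\{w_i+\phi g_i,\ 1/2\}-\eta_i,\qquad \eta\le C_0\phi^2S.$$

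*Proof.* The formulas for $\mu^{\rm new}$ follow from (2). We have $\sum(1-2w_i)^2/w_i\le Cr$ and $r\bar g^2\le S$. Hence $E\le C\alpha^2r$ in the first case and $E\le C\phi^2S$ in the second. For small $c_0$, Lemma 5.1 applies.

For the predictor,

$$(1+\alpha)(t+f(t))=t+\alpha(1-t)\ge\min\{t+\alpha/2,\ 1/2\}.$$

For the corrector, $f(w_i)\ge\phi g_i$ if $w_i\le1/2$. If $w_i>1/2$, then $w_i+f(w_i)\ge1/2$, because $2\phi\bar g\le1$. □

**Lemma 5.3.** *If $0<a<\theta$, there is $g\in\mathcal L_d$ such that $g(a)=1$, $0\le g\le1$ on $[a,\infty)$, and $g\le4\chi(\theta/a)^{1-d}$ on $[\theta,\infty)$.*

*Proof.* Take

$$g(t)=\frac{1+T_{d-1}(2\theta/t-1)}{1+T_{d-1}(2\theta/a-1)}.$$

The numerator lies in $[0,2]$ for $t\ge\theta$, and it is nonincreasing and at least $2$ on $[a,\theta]$. Proposition 2.2 bounds the denominator from below. □

With this $g$, both steps of Lemma 5.2 belong to $\mathcal L_d$. The next lemma combines them so that all eigenvalues stay above a floor $\gamma$.

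**Lemma 5.4.** *Let $\gamma\ge\tau/2$, $H>0$, $\gamma+H\le1/2$ and $0<\zeta\le1/4$. Start at a point with $w_{\min}\ge\gamma+H$. After each predictor, allow $\gamma$ to rise by at most $\alpha/2$, subject to $\gamma+H\le1/2$. Suppose that $M>0$ satisfies*

$$4\chi\Big(\frac{\gamma+(1-\zeta)H}{\gamma+\zeta H}\Big)^{1-d}\le\frac1M\tag{11}$$

*for every floor used. Put $\Gamma=1+r/M^2$ and $\alpha=\omega\sqrt{\zeta H/(\Gamma r)}$, where $\omega=\min\{c_0,1/(8C_0)\}$. Then any number $k$ of predictors of size $\alpha$ can be performed within $\mathcal O(k)$ steps from $\mathcal L_d$, with $w_{\min}>\gamma$ throughout.*

*Proof.* Put $z_i=w_i-\gamma$ and $z=\min z_i$. Consider the potential

$$\Phi=\sum_i\max\{0,\log(H/z_i)\}.$$

It is nonnegative and initially zero.

If $z\ge\zeta H$, take a predictor. Then $z_i^{\rm new}\ge\min(z_i,H)-\eta_i$ and $\eta\le\zeta H/(2\Gamma)$. The new eigenvalues lie above the floor, and $\Phi$ rises by at most $2\eta/(\zeta H)\le1/\Gamma$.

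If $z<\zeta H$, take $g$ from Lemma 5.3 with $a=w_{\min}$ and $\theta=\gamma+(1-\zeta)H$. Let

$$I=\{i:w_i<\theta\},\qquad G=\sum_{i\in I}g_i,\qquad U=\sum_{i\in I}g_i/z_i.$$

Then $G\ge1$ and $S\le G+r/M^2\le\Gamma G$. Moreover $U\ge1/z$ and $U\ge G\ge S/\Gamma$.

Take the corrector with $\phi=\omega\min\{z,1/S\}$. For $i\in I$, we have $\phi g_i\le z_i$ and $z_i+\phi g_i\le H$. The increases $\phi g_i$ therefore lower $\Phi$ by at least $\phi U/2$. The errors satisfy $\eta\le C_0\omega\phi\le\phi/8\le z/2$. They keep all eigenvalues above the floor and raise $\Phi$ by at most $2\eta/z\le\phi U/4$. The net decrease is at least $\phi U/4\ge\omega/(4\Gamma)$.

Hence $k$ predictors are accompanied by at most $4k/\omega$ correctors. □

A point of $\mathcal N$ need not have any margin above $\tau$. The last lemma creates one without leaving $\mathcal N$. This is where the sixth power of $d$ will arise.

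**Lemma 5.5.** *Suppose that $r^{-1/6}\le h\le1/32$ and*

$$4\chi(1+h)^{1-d}\le r^{-1/2}.\tag{12}$$

*From any point of $\mathcal N$, one can reach $w_{\min}\ge\tau+2h$ in $\mathcal O(rh^3)$ steps from $\mathcal L_d$. These steps stay in $\mathcal N$ and do not increase the gap.*

*Proof.* We maintain a level $\theta\in[\tau,1/2]$, initially equal to $\tau$. Put

$$R_i=(\theta-w_i)^+,\qquad R=\max_iR_i,\qquad V=\sum_iR_i^2.$$

We keep $V\le\beta^2\tau^2$. This implies membership of $\mathcal N$, and also $R\le1/16$. Below, $\omega$ is a sufficiently small constant.

*Case $R>2h$.* Apply Lemma 5.3 to the interval $[w_{\min},w_{\min}+h]$. Let $G\ge1$ be the sum of the $g_i$ over the eigenvalues in this interval. Since $w_{\min}\le1$, (12) gives $S\le G+1\le2G$.

Take the corrector with $\phi=\omega R/G$, and leave $\theta$ unchanged. Then $R_i^{\rm new}\le(R_i-\phi g_i)^++\eta_i$. In the interval we have $R_i\ge R/2\ge\phi g_i$, so the increases $\phi g_i$ lower $V$ by at least $\omega R^2/2$. The errors raise it by at most

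$$2R\eta+\eta^2\le\eta\le2C_0\omega^2R^2.$$

Thus $V$ falls by at least $\omega R^2/4\ge\omega h^2$.

*Case $R\le2h$.* Take a predictor with $\alpha=\omega/(rh^2)$, and raise $\theta$ by $\alpha/4$. Since $rh^6\ge1$, the step is allowed by Lemma 5.2, and $\eta\le C_0\alpha^2r\le h^2$. We have $R_i^{\rm new}\le(R_i-\alpha/4)^++\eta_i$. As $R_i\le2h$, this gives

$$V^{\rm new}\le\Big(1-\frac{\alpha}{8h}\Big)V+5h\eta\le\Big(1-\frac{\alpha}{8h}\Big)V+\frac{\alpha}{8h}\cdot40C_0\omega.\tag{13}$$

If $40C_0\omega\le\beta^2\tau^2$, the bound on $V$ is preserved. Also, $V$ rises by at most $5h^3$.

Stop when $\theta\ge\tau+4h$ and $R\le2h$. At that point $w_{\min}\ge\tau+2h$. The number of predictors is $k=\lceil16h/\alpha\rceil=\mathcal O(rh^3)$. The number of correctors is at most $(\beta^2\tau^2+5h^3k)/(\omega h^2)$, which is also $\mathcal O(rh^3)$. □

### 5.2 Polynomial Complexity

**Theorem 5.1.** *For all $d\ge1$ and $r\ge3$,*

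$$N_r(\mathcal L_d;\mathcal N,\mathcal N)=\mathcal O\Big(\min\big\{r,\ \sqrt r+r(\log r/d)^6\big\}\Big).$$

*If $d\ge C\log r$ for a suitable constant $C$, then from any point of $\mathcal N$ the gap can be reduced by a factor $\varepsilon$, without leaving $\mathcal N$, in*

$$\mathcal O\big(r(\log r/d)^6+\sqrt r\log\varepsilon^{-1}\big)$$

*steps from $\mathcal L_d$.*

*Proof.* First use only predictors, with $\theta=\tau$ fixed, $h=1/32$ and $\alpha=\omega/(rh^2)$. In $\mathcal N$ we always have $R\le2h$. For a small enough constant $\omega$, the calculation leading to (13) holds for every $r$, so the iterates stay in $\mathcal N$. This gives $\mathcal O(r\log\varepsilon^{-1})$ steps. It proves both claims for bounded $r$, and the first claim for $d=\mathcal O(\log r)$.

In the remaining cases put

$$h=\max\Big\{r^{-1/6},\ \Big(\frac{\log(4\sqrt r)}{d-1}\Big)^2\Big\}\le\frac1{32}.$$

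Since $\chi(1+h)\ge\exp(\sqrt h)$, condition (12) holds. By Lemma 5.5, we reach $w_{\min}\ge\tau+2h$ in $\mathcal O(rh^3)=\mathcal O(\sqrt r+r(\log r/d)^6)$ steps.

Next we enlarge the margin. Suppose that $w_{\min}\ge\tau+H$, where $2h\le H<1/16$. Apply Lemma 5.4 with initial floor $\tau$ and $\zeta=1/4$. The quotient in (11) is at least $1+h$, so we may take $M=\sqrt r$ and $\Gamma=2$. Raising the floor to $\tau+2H$ takes $\mathcal O(H/\alpha+1)=\mathcal O(\sqrt{Hr})$ steps. We start with $H=2h$ and double $H$ until $H\ge1/16$. The total cost is a geometric sum of order $\sqrt r$.

Finally, apply Lemma 5.4 with the floor fixed at $\tau$ and $H=1/16$. Now $\alpha=\Omega(r^{-1/2})$, so $\mathcal O(\sqrt r\log\varepsilon^{-1})$ further steps suffice. The last two stages stay in $\mathcal W(\tau)\subseteq\mathcal N$. □

**Theorem 5.2.** *Fix $1<\xi<\Xi$. From any point of $\mathcal W(\tau)$, the gap can be reduced by a factor $\varepsilon$, without leaving $\mathcal W(\tau_2)$, in*

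$$\mathcal O\big((\sqrt r+r\xi^{-d})\log\varepsilon^{-1}\big)$$

*steps from $\mathcal L_d$. The constant also depends on $\xi$.*

*Proof.* Apply Lemma 5.4 with the floor fixed at $\tau_2$ and $H=\tau-\tau_2$. As $\zeta\to0$, the quotient in (11) tends to $\tau/\tau_2$. For a small fixed $\zeta$ we may therefore take $M=\xi^{d-1}/4$. Then $1/\alpha=\mathcal O(\sqrt{\Gamma r})=\mathcal O(\sqrt r+r\xi^{-d})$. □

Combining these results with Theorems 4.1 and 4.2 determines the exponents.

**Corollary 5.1.** *Let $r\to\infty$.*

1. *If $d=\lceil r^\delta\rceil$ with $0\le\delta\le1/12$, then $N_r(\mathcal R_d;\mathcal N,\mathcal N)=r^{1-6\delta+o(1)}$. A bound of $\mathcal O(\sqrt r)$ requires $d=\Omega(r^{1/12})$, and it holds for $d\ge r^{1/12}\log r$.*
2. *If $d=\lceil\delta\log r/\log\Xi\rceil$ with $0<\delta\le1/2$, then $N_r(\mathcal L_d;\mathcal W(\tau),\mathcal W(\tau_2))=r^{1-\delta+o(1)}$. For each fixed $\delta>1/2$, it is $\mathcal O(\sqrt r)$.*

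**Remark 5.1.** Theorem 4.1 needs some restriction on the poles. The function $g(t)=\sigma/(t-a+\sigma)$, with $\sigma>0$ sufficiently small, can replace the filter of Lemma 5.3 throughout. The proof of Theorem 5.1, with $h=r^{-1/6}$, then gives $\mathcal O(\sqrt r\log\varepsilon^{-1})$ steps with rational functions of degree two. Their pole follows the smallest eigenvalue, so they imitate a spectral projection.

## 6 Conclusions

The square-root bound of [8] cannot be retained, in the same neighbourhood, by a fixed finite family of analytic directions. Rational directions without poles near $\tau$ retain it only when their degree grows like $r^{1/12}$, up to a logarithmic factor. Table 1 collects the bounds.

**Table 1.** Worst-case iterations needed to halve the gap

| Right-hand sides | Start | Iterates | Lower bound | Upper bound |
|---|---|---|---|---|
| Splitting, NT scaling [8] | $\mathcal N$ | $\mathcal N$ | not treated here | $\mathcal O(\sqrt r)$ |
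| $\mathcal R_d$ or $\mathcal L_d$ | $\mathcal N$ | $\mathcal N$ | $\Omega(r/d^6)$ | $\mathcal O(\sqrt r+r(\log r/d)^6)$ |
| $\mathcal L_d$ | $\mathcal W(\tau)$ | $\mathcal W(\tau_2)$ | $\Omega(rd^{-6}\Xi^{-d})$ | $\mathcal O(\sqrt r+r\xi^{-d})$ for fixed $1<\xi<\Xi$ |
| Fixed finite-dimensional analytic space containing $1$ and $t$ | $\mathcal W(\tau)$ | $\mathcal W(\tau_2)$ | $\Omega(r)$ | $\mathcal O(r)$ |

The lower bounds use Lorentz cones and feasible starting points off the central path, as permitted in [8, Theorem 5.2]. They make no claim about the orthant alone, central starts, unequal primal and dual steps, or second-order correctors. The upper bounds count iterations only, and our rules for choosing the coefficients still use eigenvalue information. We have not removed the logarithmic gap in the second row, nor decided whether larger degrees can give fewer than order $\sqrt r$ iterations.
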